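\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,tcolorbox,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Range}{Range}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ks}{\kappa_\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Communication-Optimal Stochastic Gradient Methods with Compression for Decentralized Saddle Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case communication complexity of non-smooth strongly convex-strongly concave saddle point problems over a network with unbiased compression. We give two stochastic gradient algorithms that reach accuracy $\epsilon$ in $\cO((1+\delta)\ks\sqrt{\kappa_g}\log\frac1\epsilon)$ expected rounds. Here $\delta$ is the compression factor, $\kappa_g$ is the condition number of the graph, and $\ks^2=L_{xx}/\mu_x+L_{xy}^2/(\mu_x\mu_y)+L_{yy}/\mu_y$. We prove a matching lower bound for zero-respecting algorithms. The previous bound with compression was $\cO((1+\delta)\max\{\kappa_f^2,\sqrt\delta\kappa_f^2\kappa_g,\kappa_g\}\log\frac1\epsilon)$ for finite sums, where $\kappa_f=L/\mu$, and was of order $1/\epsilon$ in the general stochastic setting. Since $\ks=\cO(\kappa_f)$ and $\ks$ can be of order $\sqrt{\kappa_f}$, our bound also sharpens the rate $\kappa_f\sqrt{\kappa_g}\log\frac1\epsilon$ known without compression. The gradient complexities of both algorithms are independent of $\delta$ and $\kappa_g$.
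\end{abstract}

\section{Introduction}\label{sec:intro}

We study how much compressed communication $m\ge2$ nodes need, in the absence of a central server, to solve
\begin{equation}\label{spp}\tag{SPP}
\min_{x\in\X}\max_{y\in\Y}\ \frac1m\sum_{i=1}^m f_i(x,y)+g(x)-r(y).
\end{equation}
The sets $\X\subseteq\R^{d_x}$ and $\Y\subseteq\R^{d_y}$ are nonempty, closed and convex. The function $f_i$ is smooth and strongly convex-strongly concave, and only node $i$ has access to it. The convex functions $g$ and $r$ may be non-smooth and are known to all nodes. The nodes are the vertices of a fixed connected undirected graph. In one \emph{communication round}, every node $i$ sends one compressed vector to each neighbor $j\in\mathcal N(i)$.

We use the two settings of Sharma, Narayanan and Balamurugan \cite{sharma22}. In the \emph{general stochastic setting}, $f_i=\E_{\xi\sim\mathcal D_i}f_i(\cdot\,;\xi)$, and their gradient and communication bounds have the noise term $(1+\delta)^4\kappa_g^2m\sigma^2/(\mu^2\epsilon)$. In the \emph{finite sum setting}, $\xi$ is uniform on $\{1,\dots,n\}$, and their method takes $\cO(\Gamma_0\log\frac1\epsilon)$ rounds, where
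\[
\Gamma_0=(1+\delta)\max\{\kappa_f^2,\ \sqrt\delta\,\kappa_f^2\kappa_g,\ \kappa_g\}.
\]
They leave the optimal dependence on the condition numbers open. Without compression, $\cO(\kappa_f\sqrt{\kappa_g}\log\frac1\epsilon)$ rounds suffice \cite{kovalev22}.

\medskip\noindent\textbf{Our Contributions:}
\begin{enumerate}
\item In both settings we solve \eqref{spp} in $\cO((1+\delta)\ks\sqrt{\kappa_g}\log\frac1\epsilon)$ expected rounds (Theorems \ref{thm:gs} and \ref{thm:fs}). There is no further logarithmic factor and no inner gossip loop. For non-bilinear coupling, this bound is to our knowledge new even when $\delta=0$.
\item We show that zero-respecting algorithms need this many rounds in the worst case, up to an absolute constant, even with exact gradients and unlimited local computation (Theorem \ref{thm:lb}).
\item Each node computes $\cO(\kappa_f^2\log\frac1\epsilon+\frac{\sigma^2}{\mu^2\epsilon})$ stochastic gradients in the first setting and $\cO((n+\sqrt n\kappa_f)\log\frac1\epsilon)$ in the second.
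\item If the links are compressed independently, the factor $(1+\delta)\ks\sqrt{\kappa_g}$ improves to $\delta+(1+\delta\sqrt\tau)\ks\sqrt{\kappa_g}$, where $\tau\le1$ is the largest leverage score of an edge. On graphs with small $\tau$, compression then lowers the bound on the total traffic (Corollary \ref{cor:traffic}).
\end{enumerate}
Our optimality claim concerns communication only. Section \ref{sec:related} discusses uncompressed methods with smaller gradient counts.

\medskip\noindent\textbf{Notations:}
The constants below are those of Section \ref{sec:assumptions}. Let $\mu=\min\{\mu_x,\mu_y\}$, $\kappa_f=L/\mu$, and
\[
\kappa_x=\frac{L_{xx}}{\mu_x},\qquad \kappa_y=\frac{L_{yy}}{\mu_y},\qquad \kappa_{xy}=\frac{L_{xy}}{\sqrt{\mu_x\mu_y}},\qquad \ks=\sqrt{\kappa_x+\kappa_y+\kappa_{xy}^2}\le\sqrt3\,\kappa_f .
\]
For the weight matrix $W$, let $\cL=(I-W)/\lambda_{\max}(I-W)$. Its pseudo-inverse is $\cL^\dagger$ and its smallest positive eigenvalue is $1/\kappa_g$. For $j\in\mathcal N(i)$, put $\omega_{ij}=-\cL_{ij}$ and $\pi_{ij}=\omega_{ij}/\cL_{ii}$, so that $\sum_j\pi_{ij}=1$ and $\omega_{ij}\le\pi_{ij}$. Let $d=d_x+d_y$. Local vectors $v^i\in\R^d$ are stacked as $v=(v^1,\dots,v^m)$, and $m\times m$ matrices act on stacks blockwise. A single vector subtracted from a stack is repeated $m$ times. We write $\|v\|_\cL^2=\ip{v}{\cL v}$ and $\|v\|_\dagger^2=\ip{v}{\cL^\dagger v}$.

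\medskip\noindent\textbf{Paper Organization:}
Section \ref{sec:algo} develops the basic update and Section \ref{sec:assumptions} lists the assumptions. Sections \ref{sec:gs} and \ref{sec:fs} treat the two settings, Section \ref{sec:lb} gives the lower bound, and Section \ref{sec:related} reviews related work. The theorems are proved in the appendices.

\section{An Anchored Primal-Dual Algorithm to Solve Problem \eqref{spp}}\label{sec:algo}

\textbf{Rescaling.} We divide the objective by $\mu$ and use the variable $z=(\sqrt{\mu_x/\mu}\,x,\sqrt{\mu_y/\mu}\,y)$. The moduli of strong convexity and concavity become $1$, and the smoothness constants become $\kappa_x,\kappa_{xy},\kappa_y$. Except in the statements of the assumptions, all functions, sets and points refer to the rescaled problem. Let $z^\star$ be its saddle point. Outputs $z^1,\dots,z^m$ are \emph{$\epsilon$-accurate} if $\E\sum_i\|z^i-z^\star\|^2\le\epsilon$. Rescaling does not shrink distances, so this implies the same bound in the original variables, which is the criterion of \cite{sharma22}.

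\medskip\noindent\textbf{Reformulation.} Let $F_i=(\nabla_xf_i,-\nabla_yf_i)$, and define $F_i(\cdot\,;\xi)$ in the same way. Let $\psi(z)=g(x)+r(y)$ on $\X\times\Y$ and $\psi=+\infty$ elsewhere. Put
\[
\ell=2\ks^2\ge4,\qquad P=\prox_{\psi/\ell},\qquad N(u)=\ell(u-P(u)),\qquad A_i(u)=F_i(P(u))+N(u).
\]
The operator $A_i$ is Robinson's normal map \cite{robinson}. Since $N(u)\in\partial\psi(P(u))$, any solution of $\sum_iA_i(u)=0$ satisfies $P(u)=z^\star$. With our choice of $\ell$, every $A_i$ is strongly monotone and cocoercive on all of $\R^d$ (Lemma \ref{lem:normal}).

\medskip\noindent\textbf{State.} Node $i$ stores an iterate $u^i$, an anchor $w^i$ and a multiplier $D^i$. For each $j\in\mathcal N(i)$, nodes $i$ and $j$ both store an estimate $H^{ij}$ of the iterate of node $i$. As in \cite{diana,lead,sharma22}, only differences from these estimates are compressed. We write $\bar H^i=\sum_j\pi_{ij}H^{ij}$ and $S=(u,w,H,D)$. The initial state $S_0$ has $u^i=w^i=H^{ij}=z_0$ and $D^i=0$, for a common point $z_0$. We measure the initial error by
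\[
R_0=m\|z_0-z^\star\|^2+\ks^{-2}\sum_{i=1}^m\|F_i(z^\star)\|^2 .
\]

\noindent\textbf{Two ways to compress.} In \emph{broadcast mode}, which is the model of \cite{sharma22}, a node applies the compression operator $Q$ once and sends the result to all its neighbors. Then $H^{ij}$ does not depend on $j$, and we set $\tau=1$. In \emph{link mode}, the calls to $Q$ on different directed edges are independent, and we set
\[
\tau=\max_{i,\ j\in\mathcal N(i)}\ \omega_{ij}(e_i-e_j)^\top\cL^\dagger(e_i-e_j),
\]
where $e_i$ is the $i$th unit vector of $\R^m$. We have $\tau\le1$ because $\omega_{ij}(e_i-e_j)(e_i-e_j)^\top\preceq\cL$.

\medskip\noindent\textbf{Parameters.} Define
\begin{equation}\label{eq:Gamma}
\gamma=\frac1{4(1+\delta\sqrt\tau)^2},\qquad
\Gamma=1+\delta+\sqrt{\ell\kappa_g/\gamma}=1+\delta+2\sqrt2\,(1+\delta\sqrt\tau)\,\ks\sqrt{\kappa_g}.
\end{equation}
In either mode $\Gamma\le4(1+\delta)\ks\sqrt{\kappa_g}$. Algorithm \ref{alg:step} has a step size $0<s\le1/\Gamma$ and two probabilities $q\in[s,1]$ and $b\in(0,1]$. These determine
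\[
p=s\Gamma,\qquad a=\frac p{1+\delta},\qquad s'=\frac s{1+a+q}.
\]

\begin{algorithm}[ht]
\caption{\textbf{A}nchored \textbf{P}rimal-\textbf{D}ual step with \textbf{C}ompression (APDC), at every node $i$}\label{alg:step}
\begin{algorithmic}[1]
\STATE \textbf{INPUT:} state $S$, reference points $\tilde z^i\in\X\times\Y$, estimates $G^i$ of $F_i(\tilde z^i)$
\STATE $v^i=\big(u^i+a\bar H^i+qw^i-s(G^i+D^i)\big)/(1+a+q)$
\STATE $z^i=\prox_{(s'+1/\ell)\psi}(v^i)$, \quad $\nu^i=z^i+(v^i-z^i)/(1+s'\ell)$
\STATE With probability $b$, draw $\xi\sim\mathcal D_i$ and set $C^i=\frac1b\big(F_i(z^i;\xi)-F_i(\tilde z^i;\xi)\big)$; otherwise $C^i=0$
\IF{a coin common to all nodes, with success probability $p$, succeeds}
\STATE Send $Q^{ij}=Q(\nu^i-H^{ij})$ to each $j\in\mathcal N(i)$ and receive $Q^{ji}$
\STATE $Y^i=\sum_{j\in\mathcal N(i)}\omega_{ij}(H^{ij}+Q^{ij}-H^{ji}-Q^{ji})$
\STATE $H^{ij}_+=H^{ij}+Q^{ij}/(1+\delta)$, and likewise for the stored copy of $H^{ji}$
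\ELSE
\STATE $Y^i=0$, \quad $H_+=H$
\ENDIF
\STATE $u^i_+=\nu^i-sC^i-\gamma Y^i$, \quad $D^i_+=D^i+\gamma\Gamma Y^i$
\STATE With probability $q$, set $w^i_+=\nu^i$; otherwise $w^i_+=w^i$
\STATE \textbf{RETURN:} $S_+=(u_+,w_+,H_+,D_+)$
\end{algorithmic}
\end{algorithm}

All random choices are fresh. The common coin, as in ProxSkip \cite{proxskip}, needs only a shared seed. The pull toward $\bar H^i$ in line 2 pays for the compression noise, and the pull toward $w^i$ pays for the sampling noise of a finite sum. We will show that $\cO(1/s)$ steps reduce the error by a constant factor. These steps contain $\cO(p/s)=\cO(\Gamma)$ rounds on average, whatever the value of $s$. We can therefore fit $s$ to the gradient oracle at no cost in communication.

\section{Assumptions}\label{sec:assumptions}

The following assumptions are stated in the original variables and hold throughout.

\begin{assumption}\label{as:f}
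There are convex sets $\X'\supseteq\X$ and $\Y'\supseteq\Y$ with nonempty interiors such that the following holds on $\X'\times\Y'$. Each $f_i$ is continuously differentiable, $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$. The map $\nabla_xf_i$ is $L_{xx}$-Lipschitz in $x$ and $L_{xy}$-Lipschitz in $y$, and $\nabla_yf_i$ is $L_{yy}$-Lipschitz in $y$.
\end{assumption}

\begin{assumption}
The functions $g:\X\to\R$ and $r:\Y\to\R$ are convex and continuous.
\end{assumption}

\begin{assumption}\label{as:Q}
For some $\delta\ge0$ and all $v\in\R^d$, $\E Q(v)=v$ and $\E\|Q(v)-v\|^2\le\delta\|v\|^2$.
\end{assumption}

\begin{assumption}\label{as:W}
The matrix $W$ is symmetric and stochastic. For $i\ne j$, $W_{ij}>0$ exactly when $j\in\mathcal N(i)$.
\end{assumption}

\begin{assumption}\label{as:sample}
Samples are independent, within and across nodes, and the sampled gradients are unbiased. For some $L\ge\max\{L_{xx},L_{xy},L_{yy}\}$, both $\nabla_xf_i(\cdot\,;\xi)$ and $\nabla_yf_i(\cdot\,;\xi)$ are $L$-Lipschitz in mean square on $\X\times\Y$, in each of $x$ and $y$ separately.
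\end{assumption}

This is the framework of \cite{sharma22}, without compactness. We have made explicit that convexity and smoothness hold on a full-dimensional set. Individual samples need not be convex-concave. After rescaling, Assumption \ref{as:sample} gives
\begin{equation}\label{eq:ms}
\E\|F_i(z;\xi)-F_i(z';\xi)\|^2\le4\kappa_f^2\|z-z'\|^2\qquad(z,z'\in\X\times\Y).
\end{equation}
We write $T_{\rm comm}$ for the expected number of rounds, and $T_{\rm grad}$ for the expected number of evaluations of $F_i(\cdot\,;\xi)$ at one node. Numerical constants have not been optimized.

\section{General Stochastic Setting}\label{sec:gs}

As in \cite{sharma22}, we bound the variance only at the solution.

\begin{assumption}\label{as:var}
At the saddle point, the sampled gradient of each $f_i$ has variance at most $\sigma^2$.
\end{assumption}

After rescaling, this gives $\E\|F_i(z^\star;\xi)-F_i(z^\star)\|^2\le\sigma^2/\mu^2$. Unlike the method of \cite{sharma22} for this setting, ours evaluates a sample at two points. It runs in epochs $k=0,\dots,K$, with
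\[
K=\lceil\log_2\max\{m,24R_0/\epsilon\}\rceil,\qquad k_0=K-\lfloor\log_2m\rfloor,\qquad \epsilon_k=2^{K-k}\epsilon .
\]
Any upper bound on $R_0$ may be used in its place. Each epoch begins with one call to the following oracle.

\begin{tcolorbox}
\textbf{Restarted Reference Oracle (RRO)} at epoch $k$ and node $i$:\\
\textbf{(1).} Set $\tilde z_k^i=P(u^i)$.\\
\textbf{(2).} If $k\le k_0$, let $G^i_k$ be the average of $F_i(\tilde z^i_k;\xi)$ over $B_k=\lceil1600(\kappa_f^2+m\sigma^2/(\mu^2\epsilon_k))\rceil$ new samples.\\
\textbf{(3).} If $k>k_0$, let $G^i_k$ be $G^i_{k-1}$ plus the average of $F_i(\tilde z^i_k;\xi)-F_i(\tilde z^i_{k-1};\xi)$ over $B_k=\lceil1600\kappa_f^2\rceil$ new samples.
\end{tcolorbox}

\begin{algorithm}[ht]
\caption{Restarted APDC (R-APDC)}\label{alg:gs}
\begin{algorithmic}[1]
\STATE \textbf{INPUT:} $S_0$, \ $s=1/\max\{\Gamma,10^4\kappa_f^2\}$, \ $q=s$, \ $b=10^4\kappa_f^2s$
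\FOR{$k=0$ \textbf{to} $K$}
\STATE Obtain $(\tilde z_k,G_k)$ from RRO at the state $S_k$
\STATE Starting from $S_k$, take $\lceil132/s\rceil$ APDC steps with $(\tilde z_k,G_k)$ fixed, and call the result $S_{k+1}$
\ENDFOR
\STATE \textbf{RETURN:} $P(u^i)$ at node $i$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:gs}
Under Assumptions \ref{as:f}--\ref{as:sample} and \ref{as:var}, the output of Algorithm \ref{alg:gs} is $\epsilon$-accurate, and
\begin{align*}
T_{\rm comm}&\le133\,\Gamma(K+1)=\cO\Big((1+\delta)\ks\sqrt{\kappa_g}\,\log\Big(m+\frac{R_0}\epsilon\Big)\Big),\\
T_{\rm grad}&=\cO\Big(\kappa_f^2\log\Big(m+\frac{R_0}\epsilon\Big)+\frac{\sigma^2}{\mu^2\epsilon}\Big).
\end{align*}
\end{theorem}

The proof is in Appendix \ref{app:gs}. The term $m$ in the logarithm is dominated by $R_0/\epsilon$ once $\epsilon\le\|z_0-z^\star\|^2$. The number of rounds does not depend on $\sigma$. The noise term of $T_{\rm grad}$ is smaller than that of \cite{sharma22} by the factor $m(1+\delta)^4\kappa_g^2$. Since $\epsilon$ bounds a sum of $m$ squared errors, this term amounts to a linear speedup in the number of nodes.

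\section{Finite Sum Setting}\label{sec:fs}

Here a node can compute $F_i$ exactly with $n$ evaluations, and no restarts are needed.

\begin{tcolorbox}
\textbf{Exact Reference Oracle (ERO)} at node $i$:\\
Maintain $\tilde z^i=P(w^i)$ and $G^i=F_i(\tilde z^i)$. Recompute them only when $w^i$ changes.
\end{tcolorbox}

\begin{algorithm}[ht]
\caption{Variance-reduced APDC (VR-APDC)}\label{alg:fs}
\begin{algorithmic}[1]
\STATE \textbf{INPUT:} $S_0$, \ $s=1/\max\{\Gamma,5\sqrt n\kappa_f\}$, \ $q=s(1+4\kappa_f/\sqrt n)$, \ $b=4\sqrt n\kappa_fs$
\STATE Take $T=\lceil\frac{33}s\log\frac{7R_0}\epsilon\rceil$ APDC steps, with $(\tilde z,G)$ supplied by ERO before each step
\STATE \textbf{RETURN:} $P(u^i)$ at node $i$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fs}
Let Assumptions \ref{as:f}--\ref{as:sample} hold and let $0<\epsilon\le R_0$. The output of Algorithm \ref{alg:fs} is $\epsilon$-accurate, and
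\begin{align*}
T_{\rm comm}&\le34\,\Gamma\log\frac{7R_0}\epsilon=\cO\Big((1+\delta)\ks\sqrt{\kappa_g}\,\log\frac{7R_0}\epsilon\Big),\\
T_{\rm grad}&\le n+34\,(n+12\sqrt n\,\kappa_f)\log\frac{7R_0}\epsilon .
\end{align*}
\end{theorem}

The proof is in Appendix \ref{app:fs}. Since $\kappa_f\sqrt{\kappa_g}\le\max\{\kappa_f^2,\kappa_g\}$, we have $\Gamma=\cO(\Gamma_0)$ for all values of the parameters. For $\delta\ge1$, the ratio $\Gamma_0/\Gamma$ is at least of order $\sqrt\delta\,\kappa_f\sqrt{\kappa_g}$. For strongly convex minimization, the theorem gives $\cO((1+\delta)\sqrt{\kappa_x\kappa_g}\log\frac1\epsilon)$ rounds. Every step uses a proximal evaluation, so the number of these does depend on $\Gamma$.

Consider now the \emph{random sparsifier}. It keeps each coordinate independently with probability $1/(1+\delta)$, multiplies the kept coordinates by $1+\delta$, and sets the others to zero. It satisfies Assumption \ref{as:Q}.

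\begin{corollary}\label{cor:traffic}
Run Algorithm \ref{alg:fs} in link mode with the random sparsifier and $\delta=\tau^{-1/2}$. The expected number of coordinates sent over a link is $\cO\big(d(1+\sqrt\tau\,\ks\sqrt{\kappa_g})\log(7R_0/\epsilon)\big)$.
\end{corollary}
\begin{proof}
A message keeps $d/(1+\delta)$ coordinates on average, and $\Gamma/(1+\delta)\le1+4\sqrt{\tau\ell\kappa_g}$.
\end{proof}

The corresponding bound without compression has $1$ in place of $\sqrt\tau$. The leverage scores of the edges sum to $\operatorname{tr}(\cL^\dagger\cL)=m-1$. Hence $\tau<2/k$ on every $k$-regular edge-transitive graph with equal edge weights.

\section{A Matching Lower Bound}\label{sec:lb}

We use the zero-respecting model of \cite{carmon,huang22}, which includes linear-span methods started at the origin. Take $\psi=0$ and $z_0=0$. Every node has a set of \emph{known} coordinates, which is initially empty. Each vector that it queries, compresses or outputs must be supported on this set. A coordinate becomes known to node $i$ when it is nonzero in a computed value of $F_i$ or in a received message.

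Between rounds, nodes may evaluate their exact operators $F_i$ any number of times. Every message passes through $Q$, whose randomness is drawn after the vectors of that round are chosen. The decision to start another round may depend on the whole past. With exact gradients, Algorithms \ref{alg:gs} and \ref{alg:fs} belong to this class.

\begin{theorem}\label{thm:lb}
Let $\kappa_x,\kappa_y\ge1$ and $\kappa_{xy}\ge0$ satisfy $\ks\ge3$. Let $\delta\ge0$, let $0<\eta\le10^{-6}$, and let $m$ be a multiple of $3$. Take the path on $m$ nodes with edge weights $1/3$, for which $\kappa_g=\cot^2\frac\pi{2m}$, and let $Q$ be the random sparsifier. There are quadratic functions $f_i$ that satisfy Assumption \ref{as:f} with these condition numbers and have $R_0=\Theta(m\|z^\star\|^2)>0$, such that every zero-respecting algorithm with $\eta m\|z^\star\|^2$-accurate output has
\[
T_{\rm comm}\ge\frac1{48}(1+\delta)\,\ks\sqrt{\kappa_g}\,\log\frac1\eta .
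\]
\end{theorem}

The proof is in Appendix \ref{app:lb} and covers both compression modes. The bound matches Theorem \ref{thm:fs} up to an absolute constant, and it matches Theorem \ref{thm:gs} when $\eta\le1/m$. A path has $\tau=1$. We do not know whether the dependence on $\tau<1$ in \eqref{eq:Gamma} is sharp.

\section{Related Work}\label{sec:related}

\begin{table}[ht]
\centering\small
\begin{tabular}{llcll}
\toprule
Setting & Algorithm & Compression & Gradients per node & Rounds\\
\midrule
GSS & Extra step \cite{bsg} & no & $\tilde\cO\big(\kappa_f+\frac{\sigma^2}{\mu^2\epsilon}\big)$ & $\tilde\cO(\kappa_f\sqrt{\kappa_g})$\\[2pt]
GSS & C-RDPSG \cite{sharma22} & yes & $(1+\delta)^4\kappa_g^2\frac{m\sigma^2}{\mu^2\epsilon}$ & $(1+\delta)^4\kappa_g^2\frac{m\sigma^2}{\mu^2\epsilon}$\\[2pt]
GSS & \textbf{Theorem \ref{thm:gs}} & yes & $\kappa_f^2\log\frac1\epsilon+\frac{\sigma^2}{\mu^2\epsilon}$ & $(1+\delta)\ks\sqrt{\kappa_g}\log\frac1\epsilon$\\
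\midrule
FSS & Kovalev et al.\ \cite{kovalev22} & no & $(n+\sqrt n\kappa_f)\log\frac1\epsilon$ & $\kappa_f\sqrt{\kappa_g}\log\frac1\epsilon$\\[2pt]
FSS & C-DPSVRG \cite{sharma22} & yes & $(n+\Gamma_0)\log\frac1\epsilon$ & $\Gamma_0\log\frac1\epsilon$\\[2pt]
FSS & \textbf{Theorem \ref{thm:fs}} & yes & $(n+\sqrt n\kappa_f)\log\frac1\epsilon$ & $(1+\delta)\ks\sqrt{\kappa_g}\log\frac1\epsilon$\\
\midrule
both & \textbf{Theorem \ref{thm:lb}} & yes & unlimited & $\Omega\big((1+\delta)\ks\sqrt{\kappa_g}\log\frac1\epsilon\big)$\\
\bottomrule
\end{tabular}
\caption{Orders of complexity in the general stochastic setting (GSS) and the finite sum setting (FSS). For C-RDPSG only the noise term is shown. For C-DPSVRG each entry uses its best reference probability. The symbol $\tilde\cO$ hides logarithms.}\label{tab}
\end{table}

\noindent\textbf{Decentralized saddle point problems:}
Table \ref{tab} lists the closest results. The sequel \cite{sharma23} to \cite{sharma22} switches between two gradient oracles within the same primal-dual update. The rate of Kovalev et al.\ \cite{kovalev22} is optimal in terms of $\kappa_f$ and $\kappa_g$. It uses Chebyshev gossip, and their bound without it has an additional term $\kappa_g$. Metelev et al.\ \cite{metelev} obtain the dependence on $\ks$ for a common bilinear coupling, with exact messages and a second logarithmic factor. Chen et al.\ \cite{chen25} obtain a sharper finite sum gradient count than \cite{kovalev22}, and hence than Theorem \ref{thm:fs}. Their messages are exact, and their communication bound is optimal up to a logarithmic factor. The bounds in \cite{metelev,chen25} use global constants, which can be smaller than our worst-case local ones. Under a uniform variance bound, the extra step method \cite{bsg} has $\kappa_f$ where Theorem \ref{thm:gs} has $\kappa_f^2$.

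\medskip\noindent\textbf{Methods with a server:}
Zhang et al.\ \cite{zhang23} show that skipping communication at random \cite{proxskip} gives a square-root dependence on the cocoercivity constant of a variational inequality. Compression for variational inequalities is studied in \cite{masha}. He et al.\ \cite{he23} show that independent compressors save communication in minimization. Corollary \ref{cor:traffic} is a counterpart for graphs.

\medskip\noindent\textbf{Compressed gossip:}
Yang et al.\ \cite{yang26b} recently gave an accelerated averaging method with compression. For spectral gap $\rho$ it takes $\cO((1+\delta)\rho^{-1/2}\log\frac1\rho\log\frac1\epsilon)$ rounds, and it also allows biased compressors. A saddle point method that uses it as a subroutine inherits the factor $\log\frac1\rho$. For unbiased compressors, Theorem \ref{thm:fs} removes this factor, including for averaging itself, since $\kappa_g\le2/\rho$.

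\section{Conclusion}

With unbiased compression, the worst-case number of rounds that zero-respecting algorithms need for \eqref{spp} is $\Theta((1+\delta)\ks\sqrt{\kappa_g}\log\frac1\epsilon)$, and stochastic gradients suffice to attain it. Our results are theoretical, and we have not tested the algorithms numerically. It remains open whether the same number of rounds is possible with biased compressors, or together with the gradient count of \cite{chen25}.

\appendix

\section{Properties of the Compression Step}\label{app:comm}

For an array $H=(H^{ij})$, let $\|H\|_\pi^2=\sum_i\sum_{j\in\mathcal N(i)}\pi_{ij}\|H^{ij}\|^2$. We identify a stack $\nu$ with the array whose $(i,j)$ entry is $\nu^i$. Then $\|\nu\|_\pi=\|\nu\|$, $\ip H\nu_\pi=\ip{\bar H}\nu$ and $\|\bar H\|\le\|H\|_\pi$. Since the graph is connected, $\Range(\cL)$ consists of the stacks whose blocks sum to zero. We have $\|v\|_\dagger^2\le\kappa_g\|v\|^2$ for all $v$, and $\|v\|\le\|v\|_\dagger$ on $\Range(\cL)$.

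\begin{lemma}\label{lem:comm}
In Algorithm \ref{alg:step}, $Y\in\Range(\cL)$. Conditionally on the input,
\begin{gather}
\E Y=p\cL\nu,\qquad \E\|Y\|_\dagger^2\le p\|\nu\|_\cL^2+p\tau\delta\|\nu-H\|_\pi^2,\label{eq:Y}\\
\E H_+-H=a(\nu-H),\qquad \E\|H_+-H\|_\pi^2\le a\|\nu-H\|_\pi^2,\label{eq:H}\\
\E\|H_+-\nu\|_\pi^2\le(1-a)\|\nu-H\|_\pi^2.\label{eq:H2}
\end{gather}
\end{lemma}
\begin{proof}
The blocks of $Y$ sum to zero because $\omega_{ij}=\omega_{ji}$. Condition on a successful coin and write $H^{ij}+Q^{ij}=\nu^i+\varepsilon^{ij}$. Then $\E\varepsilon^{ij}=0$, $\E\|\varepsilon^{ij}\|^2\le\delta\|\nu^i-H^{ij}\|^2$, and
\[
Y=\cL\nu+Z,\qquad Z=\sum_i\sum_{j\in\mathcal N(i)}\omega_{ij}(e_i-e_j)\otimes\varepsilon^{ij}.
\]
In broadcast mode $\varepsilon^{ij}=\varepsilon^i$, so $Z=\cL\varepsilon$ and $\|Z\|_\dagger^2=\|\varepsilon\|_\cL^2\le\|\varepsilon\|^2$. In link mode the summands of $Z$ are independent and centered, so $\E\|Z\|_\dagger^2\le\tau\sum_{i,j}\omega_{ij}\E\|\varepsilon^{ij}\|^2$. In both cases $\E\|Z\|_\dagger^2\le\tau\delta\|\nu-H\|_\pi^2$, which gives \eqref{eq:Y}.

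The relations \eqref{eq:H} follow from unbiasedness and $\E\|Q(v)\|^2\le(1+\delta)\|v\|^2$. Expanding $\|(H_+-H)-(\nu-H)\|_\pi^2$ then gives \eqref{eq:H2}.
\end{proof}

In particular, $D$ stays in $\Range(\cL)$ in both algorithms.

\section{Basic Results and Inequalities}\label{app:basic}

In this appendix, $\Delta$ denotes the difference between the values of a quantity at two arguments.

\begin{lemma}\label{lem:coco}
For any two points of $\X\times\Y$, $\ \ip{\Delta F_i}{\Delta z}\ge\max\{\|\Delta z\|^2,\ \|\Delta F_i\|^2/\ell\}$.
\end{lemma}
\begin{proof}
By continuity, it suffices to treat two interior points of $\X'\times\Y'$. Near the segment that joins them, convolution with a mollifier of small radius preserves the bounds of Assumption \ref{as:f}. The mollified gradients converge to the original ones, so we may assume that $f_i$ is $C^2$.

Integrating the Jacobian of $F_i$ along the segment gives $\Delta F_i=(J_1+J_2)\Delta z$. The block diagonal part $J_1$ is symmetric, with $I\preceq J_1\preceq\max\{\kappa_x,\kappa_y\}I$. The off-diagonal part $J_2$ is skew-symmetric, with $\|J_2\|\le\kappa_{xy}$. Hence $\ip{\Delta F_i}{\Delta z}=\ip{J_1\Delta z}{\Delta z}\ge\|\Delta z\|^2$, and
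\[
\|\Delta F_i\|^2\le2\|J_1\Delta z\|^2+2\|J_2\Delta z\|^2\le2\big(\max\{\kappa_x,\kappa_y\}+\kappa_{xy}^2\big)\ip{J_1\Delta z}{\Delta z}\le\ell\ip{\Delta F_i}{\Delta z}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:normal}
For any two points of $\R^d$, $\ 2\ip{\Delta A_i}{\Delta u}\ge\|\Delta u\|^2+\|\Delta A_i\|^2/\ell$.
\end{lemma}
\begin{proof}
Put $z=P(u)$. Then $\Delta u=\Delta z+\Delta N/\ell$ and $\Delta A_i=\Delta F_i+\Delta N$. Also $\ip{\Delta N}{\Delta z}\ge0$, because $\partial\psi$ is monotone. Using both bounds of Lemma \ref{lem:coco},
\begin{align*}
2\ip{\Delta A_i}{\Delta u}
&=2\ip{\Delta F_i}{\Delta z}+2\ip{\Delta N}{\Delta z}+\tfrac1\ell\big(\|\Delta A_i\|^2+\|\Delta N\|^2-\|\Delta F_i\|^2\big)\\
&\ge\|\Delta z\|^2+2\ip{\Delta N}{\Delta z}+\tfrac1\ell\|\Delta N\|^2+\tfrac1\ell\|\Delta A_i\|^2 .
\end{align*}
Since $\ell\ge1$, the first three terms add up to at least $\|\Delta u\|^2$.
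\end{proof}

\begin{lemma}\label{lem:implicit}
In Algorithm \ref{alg:step}, $z^i=P(\nu^i)$ and
\[
\nu^i-u^i=-s\big(G^i+N(\nu^i)+D^i\big)-a(\nu^i-\bar H^i)-q(\nu^i-w^i).
\]
\end{lemma}
\begin{proof}
The vector $\theta=(v^i-z^i)/(s'+1/\ell)$ lies in $\partial\psi(z^i)$, and $\nu^i=z^i+\theta/\ell$. Thus $P(\nu^i)=z^i$, $N(\nu^i)=\theta$ and $\nu^i+s'N(\nu^i)=v^i$. Multiply the last identity by $1+a+q$.
\end{proof}

\noindent\textbf{Perturbed solutions.} An error in $G$ shifts the operators by constants. For a stack $\zeta$, write $\bar\zeta=\frac1m\sum_i\zeta^i$. By Lemma \ref{lem:normal}, the operator $\frac1m\sum_iA_i+\bar\zeta$ is strongly monotone and Lipschitz on $\R^d$. It therefore has a unique zero $u^\zeta$, and $P(u^0)=z^\star$. Put $D^{\zeta,i}=-A_i(u^\zeta)-\zeta^i$, so that $D^\zeta\in\Range(\cL)$. Define
\[
V^\zeta(S)=\|u-u^\zeta\|^2+\|w-u^\zeta\|^2+\|H-u^\zeta\|_\pi^2+\Lambda\|D-D^\zeta\|_\dagger^2,\qquad \Lambda=\frac1{\gamma\Gamma^2}.
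\]
By \eqref{eq:Gamma}, $\Lambda\kappa_g\le1/\ell\le1/4$.

\begin{lemma}\label{lem:perturb}
We have $V^0(S_0)\le6R_0$. For every state $S$ and all stacks $\zeta,\zeta'$,
\begin{align}
V^{\zeta'}(S)&\le2V^\zeta(S)+32\|\zeta-\zeta'\|^2,\label{eq:shift}\\
\textstyle\sum_i\|P(u^i)-z^\star\|^2&\le2V^\zeta(S)+8m\|\bar\zeta\|^2.\label{eq:out}
\end{align}
\end{lemma}
\begin{proof}
Let $\bar F=\frac1m\sum_iF_i(z^\star)$. Then $u^0=z^\star-\bar F/\ell$ and $D^{0,i}=\bar F-F_i(z^\star)$. Hence
\[
V^0(S_0)\le6m\|z_0-z^\star\|^2+\frac{6m}{\ell^2}\|\bar F\|^2+\frac1\ell\sum_i\|F_i(z^\star)-\bar F\|^2\le6R_0 .
\]
Next apply Lemma \ref{lem:normal} at $u^\zeta$ and $u^{\zeta'}$, and sum over $i$. Since $\sum_i\Delta A_i=-m\Delta\bar\zeta$,
\[
m\|\Delta u\|^2+\frac1\ell\sum_i\|\Delta A_i\|^2\le2m\|\Delta\bar\zeta\|\,\|\Delta u\| .
\]
It follows that $\|\Delta u\|\le2\|\Delta\bar\zeta\|$ and $\frac1\ell\sum_i\|\Delta A_i\|^2\le m\|\Delta\bar\zeta\|^2\le\|\Delta\zeta\|^2$. Consequently
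\[
3m\|\Delta u\|^2+\Lambda\|D^\zeta-D^{\zeta'}\|_\dagger^2\le12\|\Delta\zeta\|^2+\frac2\ell\sum_i\|\Delta A_i\|^2+\frac2\ell\|\Delta\zeta\|^2\le16\|\Delta\zeta\|^2 .
\]
This gives \eqref{eq:shift}, by $\|v+v'\|^2\le2\|v\|^2+2\|v'\|^2$. Inequality \eqref{eq:out} follows in the same way, because $P$ is nonexpansive and $\|u^\zeta-u^0\|\le2\|\bar\zeta\|$.
\end{proof}

\section{A Recursion for the APDC Step}\label{app:rec}

We add a cross term to $V^\zeta$:
\[
X^\zeta(S)=\Lambda\ip{u+w+\bar H-3u^\zeta}{\cL^\dagger(D-D^\zeta)},\qquad \Phi^\zeta=V^\zeta+\tfrac1{16}X^\zeta .
\]
For all stacks $v,v'$, the Cauchy--Schwarz inequality and $\Lambda\kappa_g\le1/\ell$ give
\begin{equation}\label{eq:cs}
\Lambda|\ip v{\cL^\dagger v'}|\le\frac{\|v\|}{\sqrt\ell}\,\sqrt\Lambda\,\|v'\|_\dagger\le\frac12\|v\|\sqrt\Lambda\,\|v'\|_\dagger .
\end{equation}
Write $V^\zeta=V_1+V_2$, where $V_2=\Lambda\|D-D^\zeta\|_\dagger^2$. Since $\|u+w+\bar H-3u^\zeta\|^2\le3V_1$, we get $|X^\zeta|\le\frac12\sqrt{3V_1V_2}\le\frac12V^\zeta$. Therefore
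\begin{equation}\label{eq:equiv}
\tfrac{31}{32}V^\zeta\le\Phi^\zeta\le\tfrac{33}{32}V^\zeta .
\end{equation}

\begin{lemma}\label{lem:rec}
Consider one step of Algorithm \ref{alg:step} with $D\in\Range(\cL)$, and put $\zeta^i=G^i-F_i(\tilde z^i)$. Conditionally on the input,
\[
\E\Phi^\zeta(S_+)\le\Big(1-\frac s{33}\Big)\Phi^\zeta(S)-\frac s2\|\nu-u^\zeta\|^2-\frac{3q}4\|\nu-w\|^2+\frac{12s^2\kappa_f^2}b\|z-\tilde z\|^2 .
\]
\end{lemma}

\begin{proof}
The points $\nu$ and $z$ are determined by the input. Let $A$ be the stack with blocks $A_i(\nu^i)-A_i(u^\zeta)$. From now on, $u,w,H,\nu$ denote differences from $u^\zeta$, and $D$ denotes $D-D^\zeta$. The same convention applies to the updated variables, and we drop the superscript $\zeta$. Lemma \ref{lem:comm} is unchanged by this translation. Put
\begin{gather*}
M=u+w+\bar H,\qquad U=\E\|u_+-\nu\|^2,\qquad \Upsilon=\E\|Y\|_\dagger^2,\\
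\cR=\|\nu-u\|^2+q\|\nu-w\|^2+a\|\nu-H\|_\pi^2 .
\end{gather*}

\noindent\textbf{Step 1: Mean increments.}
We have $G^i+\E C^i=F_i(z^i)+\zeta^i$. Lemmas \ref{lem:comm} and \ref{lem:implicit} and the definition of $D^\zeta$ give
\[
\E u_+-u=-s(A+D)-a(\nu-\bar H)-q(\nu-w)-\gamma p\cL\nu .
\]
Also $\E\bar H_+-\bar H=a(\nu-\bar H)$ and $\E w_+-w=q(\nu-w)$. The anchor terms cancel in the sum:
\begin{equation}\label{eq:M}
\E M_+-M=-s(A+D)-\gamma p\cL\nu .
\end{equation}
From $D_+-D=\gamma\Gamma Y$, $p=s\Gamma$ and $\Lambda\gamma\Gamma^2=1$, we obtain
\begin{equation}\label{eq:D}
\Lambda(\E D_+-D)=s\cL\nu,\qquad \Lambda\E\|D_+-D\|_\dagger^2=\gamma\Upsilon .
\end{equation}

\noindent\textbf{Step 2: The change in $V$.}
Apply the identity
\[
\|v_+\|^2-\|v\|^2=2\ip{v_+-v}\nu+\|v_+-\nu\|^2-\|v-\nu\|^2
\]
to $u$, to $w$, and to $H$ in the norm $\|\cdot\|_\pi$. By \eqref{eq:H2} and $\E\|w_+-\nu\|^2=(1-q)\|w-\nu\|^2$,
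\[
\E V_1(S_+)-V_1\le2\ip{\E M_+-M}\nu+U-\cR .
\]
By \eqref{eq:D} and $D\in\Range(\cL)$, we have $\E V_2(S_+)-V_2=2s\ip D\nu+\gamma\Upsilon$. Add the two relations and insert \eqref{eq:M}. The terms in $\ip D\nu$ cancel, and Lemma \ref{lem:normal} bounds $-2s\ip A\nu$. Thus
\begin{equation}\label{eq:V}
\E V(S_+)-V\le-s\|\nu\|^2-\frac s\ell\|A\|^2-\cR+U+\gamma\Upsilon-2\gamma p\|\nu\|_\cL^2 .
\end{equation}

\noindent\textbf{Step 3: The change in $X$.}
By bilinearity, $\E X(S_+)-X=I_1+I_2+I_3$, where
\begin{gather*}
I_1=\Lambda\ip{\E M_+-M}{\cL^\dagger D},\qquad I_2=\Lambda\ip M{\cL^\dagger(\E D_+-D)},\\
I_3=\Lambda\E\ip{M_+-M}{\cL^\dagger(D_+-D)}.
\end{gather*}
For $I_1$, use \eqref{eq:M}, \eqref{eq:cs}, the identity $\Lambda\gamma p=s\sqrt{\gamma\Lambda}$ and $\|D\|\le\|D\|_\dagger$:
\begin{align*}
I_1&=-sV_2-s\Lambda\ip A{\cL^\dagger D}-\Lambda\gamma p\ip\nu D\\
&\le-sV_2+s\Big(\frac{\|A\|}{\sqrt\ell}+\sqrt\gamma\,\|\nu\|\Big)\sqrt{V_2}
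\le-\frac s2V_2+\frac s\ell\|A\|^2+s\gamma\|\nu\|^2 .
\end{align*}
For $I_2$, use \eqref{eq:D} and the fact that $\cL^\dagger\cL$ is an orthogonal projection:
\[
I_2=s\ip M{\cL^\dagger\cL\nu}\le s\sqrt{3V_1}\,\|\nu\|\le\frac s2V_1+\frac{3s}2\|\nu\|^2 .
\]
For $I_3$, write $M_+-M=(u_+-\nu)+(\nu-u)+(w_+-w)+(\bar H_+-\bar H)$. By \eqref{eq:H} and $\E\|w_+-w\|^2=q\|\nu-w\|^2$, we have $\E\|M_+-M\|^2\le4(U+\cR)$. Then \eqref{eq:cs} and \eqref{eq:D} give
\[
I_3\le\frac14\E\|M_+-M\|^2+\frac\Lambda4\E\|D_+-D\|_\dagger^2\le U+\cR+\frac\gamma4\Upsilon .
\]
Since $\Gamma\ge1+\delta$, we have $s\le\min\{1,a,q\}$. Comparing each of $u,w,H$ with $\nu$ therefore gives $sV_1\le6s\|\nu\|^2+2\cR$. Now add the three bounds, using $\frac s2(V_1-V_2)=sV_1-\frac s2V$ and $\gamma\le\frac14$:
\begin{equation}\label{eq:X}
\E X(S_+)-X\le-\frac s2V+8s\|\nu\|^2+\frac s\ell\|A\|^2+3\cR+U+\frac\gamma4\Upsilon .
\end{equation}

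\noindent\textbf{Step 4: Absorbing the noise.}
Add $\frac1{16}$ times \eqref{eq:X} to \eqref{eq:V}, and drop the nonpositive term in $\|A\|^2$:
\[
\E\Phi(S_+)-\Phi\le-\frac s{32}V-\frac s2\|\nu\|^2-\frac{13}{16}\cR+\frac{17}{16}U+\frac{65}{64}\gamma\Upsilon-2\gamma p\|\nu\|_\cL^2 .
\]
Since $u_+-\nu=-sC-\gamma Y$, $\|Y\|\le\|Y\|_\dagger$ and $\gamma\le\frac14$, we have $U\le2s^2\E\|C\|^2+\frac\gamma2\Upsilon$. So the last three terms are at most $3s^2\E\|C\|^2+2\gamma(\Upsilon-p\|\nu\|_\cL^2)$. By \eqref{eq:Y}, $p=a(1+\delta)$ and $\tau\delta(1+\delta)\le(1+\delta\sqrt\tau)^2$,
\[
2\gamma\big(\Upsilon-p\|\nu\|_\cL^2\big)\le2\gamma\tau\delta(1+\delta)\,a\|\nu-H\|_\pi^2\le\frac a2\|\nu-H\|_\pi^2 .
\]
This is absorbed by $-\frac{13}{16}\cR$, which also supplies the term $-\frac{3q}4\|\nu-w\|^2$. Finally, $\E\|C\|^2\le\frac{4\kappa_f^2}b\|z-\tilde z\|^2$ by \eqref{eq:ms}, and $V/32\ge\Phi/33$ by \eqref{eq:equiv}.
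\end{proof}

\section{Proof of Theorem \ref{thm:gs}}\label{app:gs}

The parameters satisfy $s\le1/\Gamma$, $q=s$ and $b\le1$. Let $\zeta_k^i=G_k^i-F_i(\tilde z_k^i)$ and $\zeta_{-1}=0$.

\medskip\noindent\textbf{Progress in one epoch.}
Condition on everything up to and including the oracle call of epoch $k$. Since $P$ is nonexpansive, every step of this epoch satisfies
\[
\|z-\tilde z_k\|^2\le2\|\nu-u^{\zeta_k}\|^2+2V^{\zeta_k}(S_k).
\]
Also $12s^2\kappa_f^2/b=0.0012\,s$. Lemma \ref{lem:rec} therefore gives
\[
\E\Phi^{\zeta_k}(S_+)\le\Big(1-\frac s{33}\Big)\E\Phi^{\zeta_k}(S)+0.0024\,s\,V^{\zeta_k}(S_k).
\]
Unroll this over $\lceil132/s\rceil$ steps, use \eqref{eq:equiv}, and take total expectations:
\begin{equation}\label{eq:epoch}
\E V^{\zeta_k}(S_{k+1})\le\frac{32}{31}\Big(\frac{33}{32}e^{-4}+33\cdot0.0024\Big)\E V^{\zeta_k}(S_k)\le\frac18\E V^{\zeta_k}(S_k).
\end{equation}

\noindent\textbf{Induction over epochs.}
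We claim that for $0\le k\le K$,
\begin{equation}\label{eq:ind}
\E V^{\zeta_k}(S_k)\le\epsilon_k,\qquad \E\|\zeta_k-\zeta_{k-1}\|^2\le\frac{\epsilon_k}{64},\qquad\text{and}\quad \E\|\zeta_k\|^2\le\frac{\epsilon_k}{200}\ \text{ if }k\le k_0 .
\end{equation}
Assume the claim for all smaller indices. Then $\E V^{\zeta_{k-1}}(S_k)\le\epsilon_k/4$. For $k\ge1$ this follows from \eqref{eq:epoch}. For $k=0$ it follows from Lemma \ref{lem:perturb} and $\epsilon_0\ge24R_0$.

\emph{Case I: $k\le k_0$.} By \eqref{eq:out}, $\E\|\tilde z_k-z^\star\|^2\le\epsilon_k/2+8\E\|\zeta_{k-1}\|^2\le\epsilon_k$. By \eqref{eq:ms} and Assumption \ref{as:var}, the variance of $F_i(z;\xi)$ is at most $2\sigma^2/\mu^2+8\kappa_f^2\|z-z^\star\|^2$. Hence
\[
\E\|\zeta_k\|^2\le\frac{2m\sigma^2/\mu^2+8\kappa_f^2\epsilon_k}{B_k}\le\frac{\epsilon_k}{200}.
\]
Given the past, $\zeta_k$ has mean zero. So $\E\|\zeta_k-\zeta_{k-1}\|^2=\E\|\zeta_k\|^2+\E\|\zeta_{k-1}\|^2\le3\epsilon_k/200\le\epsilon_k/64$.

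\emph{Case II: $k>k_0$.} Here
\[
\E\|\tilde z_k-\tilde z_{k-1}\|^2\le2\E V^{\zeta_{k-1}}(S_k)+2\E V^{\zeta_{k-1}}(S_{k-1})\le\tfrac92\epsilon_k .
\]
The increment $\zeta_k-\zeta_{k-1}$ is the centered sampling error in step (3) of RRO. By \eqref{eq:ms}, its second moment is at most $18\kappa_f^2\epsilon_k/B_k\le\epsilon_k/64$.

In both cases, \eqref{eq:shift} gives $\E V^{\zeta_k}(S_k)\le\epsilon_k/2+32\epsilon_k/64=\epsilon_k$. This proves \eqref{eq:ind}.

\medskip\noindent\textbf{Accuracy.}
Write $\zeta_K=\zeta_{k_0}+\sum_{k=k_0+1}^K(\zeta_k-\zeta_{k-1})$. Given the history before its oracle call, each summand has independent centered blocks. The summands are therefore orthogonal, and averaging over the nodes gives
\[
m\E\|\bar\zeta_K\|^2=\frac1m\Big(\E\|\zeta_{k_0}\|^2+\sum_{k=k_0+1}^K\E\|\zeta_k-\zeta_{k-1}\|^2\Big)\le\frac{\epsilon_{k_0}}{32m}\le\frac\epsilon{32}.
\]
By \eqref{eq:out}, \eqref{eq:epoch} and \eqref{eq:ind}, the expected error of the output is at most $\epsilon/4+\epsilon/4$.

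\medskip\noindent\textbf{Complexity.}
An epoch has at most $133/s$ steps. In expectation they contain at most $133\Gamma$ rounds and $266b/s=\cO(\kappa_f^2)$ evaluations per node. Since $\epsilon_{k_0}>m\epsilon/2$, we have $\sum_{k\le k_0}m/\epsilon_k\le4/\epsilon$. So all the calls to RRO together cost $\cO(\kappa_f^2(K+1)+\sigma^2/(\mu^2\epsilon))$ evaluations per node. \qed

\section{Proof of Theorem \ref{thm:fs}}\label{app:fs}

The parameters satisfy $s\le1/\Gamma$, $s\le q\le5\kappa_fs\le1$ and $b\le1$. With ERO we have $\zeta=0$ at every step. Since $P$ is nonexpansive, $\|z-\tilde z\|\le\|\nu-w\|$. Moreover,
\[
\frac{12s^2\kappa_f^2}b=\frac{3s\kappa_f}{\sqrt n}\le\frac{3q}4 .
\]
Lemma \ref{lem:rec} thus gives $\E\Phi^0(S_+)\le(1-s/33)\Phi^0(S)$. By \eqref{eq:equiv} and Lemma \ref{lem:perturb}, the state $S$ after $T$ steps satisfies
\[
\E\sum_i\|P(u^i)-z^\star\|^2\le\E V^0(S)\le\frac{33}{31}e^{-sT/33}\cdot6R_0\le\epsilon .
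\]
In expectation, a step costs $p=s\Gamma$ rounds and at most $2b+nq=s(n+12\sqrt n\kappa_f)$ evaluations per node. Initializing ERO costs $n$ evaluations. The bounds follow from $sT\le34\log(7R_0/\epsilon)$. \qed

\section{Proof of Theorem \ref{thm:lb}}\label{app:lb}

Write $m=3h$. Call the first $h$ nodes of the path the \emph{left group} and the last $h$ nodes the \emph{right group}. The two groups are at distance $h+1$. The Laplacian of the path has eigenvalues $2-2\cos(\pi j/m)$ for $0\le j<m$. Hence
\begin{equation}\label{eq:path}
\sqrt{\kappa_g}=\cot\frac\pi{2m}\le\frac{6h}\pi\le2(h+1).
\end{equation}

\noindent\textbf{Step 1: The instance.}
One of $\kappa_x,\kappa_y,\kappa_{xy}^2$ is at least $\ks^2/3\ge3$. The case of $\kappa_y$ reduces to that of $\kappa_x$ by exchanging the variables and negating the objective. We use a chain of scalar coordinates $z_1,\dots,z_J$, and link functions $\phi_l$ for $1\le l<J$.

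\emph{Case I: $\kappa_x\ge\ks^2/3$.} The chain is $x$, and $y$ is one further scalar. Put $\phi_l=\frac12(z_l-z_{l+1})^2$ and $c=(\kappa_x-1)/6\ge\ks^2/27$. Define $\varrho\in(0,1)$ by $\varrho=c(1-\varrho)^2$, and let $\beta=\varrho+c\varrho(1-\varrho)$.

\emph{Case II: $\kappa_{xy}^2\ge\ks^2/3$.} The odd coordinates form $x$ and the even ones form $y$. Put $\phi_l=(-1)^{l+1}z_lz_{l+1}$ and $c=\kappa_{xy}/3\ge\ks/\sqrt{27}$. Define $\varrho\in(0,1)$ by $\varrho=c(1-\varrho^2)$, and let $\beta=\varrho+c\varrho^2$.

With $t=\log(1/\varrho)$, the equations for $\varrho$ read $2\sinh(t/2)=c^{-1/2}$ and $2\sinh t=1/c$, respectively. Since $\sinh t\ge t$, in both cases
\begin{equation}\label{eq:rho}
\log(1/\varrho)\le6/\ks .
\end{equation}
Define
\[
f_i=\tfrac12\|x\|^2-\tfrac12\|y\|^2+
\begin{cases}
3c\sum_{l\text{ even}}\phi_l-3\beta z_1&\text{in the left group},\\
3c\sum_{l\text{ odd}}\phi_l&\text{in the right group},\\
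0&\text{otherwise}.
\end{cases}
\]
The links held by one node involve disjoint pairs of coordinates. So $I\preceq\nabla^2_{xx}f_i\preceq(1+6c)I=\kappa_xI$ in Case I, and $\|\nabla^2_{xy}f_i\|\le3c=\kappa_{xy}$ in Case II. The other Hessian blocks are $\pm I$ or $0$, so Assumption \ref{as:f} holds.

\medskip\noindent\textbf{Step 2: The solution.}
For $1<l<J$, coordinate $l$ of $\frac1m\sum_iF_i(z)$ equals
\[
z_l+c(2z_l-z_{l-1}-z_{l+1})\quad\text{in Case I},\qquad z_l+c(z_{l+1}-z_{l-1})\quad\text{in Case II}.
\]
Let $\hat z=(\varrho^l)_{l\ge1}$, with $y=0$ in Case I. We compare finite vectors with $\hat z$ by padding them with zeros. At the truncation of $\hat z$ to $J$ coordinates, the expressions above vanish by the choice of $\varrho$. Coordinate $1$ vanishes by the choice of $\beta$, and coordinate $J$ tends to zero as $J\to\infty$. By strong monotonicity, $z^\star\to\hat z$. Fix $J$ so large that
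\[
\|z^\star-\hat z\|^2\le\eta\|\hat z\|^2,\qquad\text{and hence}\qquad\|z^\star\|^2\le2\|\hat z\|^2 .
\]
In Case I, $|\hat z_l-\hat z_{l+1}|=(1-\varrho)\hat z_l$ and $c(1-\varrho)\le\sqrt c\le\ks$. In Case II, $c\le\ks$. In both cases $\beta\le(1+\ks)\|\hat z\|$. Enlarging $J$ if necessary, we get $\|F_i(z^\star)\|=\cO(\ks\|z^\star\|)$ for all $i$. Thus $R_0=\Theta(m\|z^\star\|^2)$.

\medskip\noindent\textbf{Step 3: How fast coordinates spread.}
The \emph{home} of coordinate $l$ is the left group if $l$ is odd and the right group if $l$ is even. We maintain a pair $(l,j)$ with $0\le j\le h$, starting from $(1,0)$, that has two properties:
\begin{enumerate}
\item[(a)] no node knows a chain coordinate with index above $l$;
\item[(b)] coordinate $l$ is known only within distance $j$ of its home.
\end{enumerate}
Local computation preserves both. Indeed, under (a), a node can discover coordinate $l$ only through $\phi_{l-1}$, or through the linear term if $l=1$. These are held by the home of $l$. To discover coordinate $l+1$, a node must know coordinate $l$ and hold $\phi_l$. But $\phi_l$ is held by the opposite group, which is at distance $h+1>j$.

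A round preserves (a). It can violate (b) through only one message, the one that travels from distance $j$ to distance $j+1$ from the home of $l$. If the sparsifier keeps coordinate $l$ in that message, we increase $j$ by one. If $j$ then equals $h+1$, we replace the pair by $(l+1,0)$. After this update, (a) and (b) hold again.

Given the past, each round increases $(l-1)(h+1)+j$ by one with probability at most $1/(1+\delta)$, and otherwise leaves it unchanged. Whether a round takes place is decided before its compression randomness is drawn. Summing over the rounds shows that the final value of $l$ satisfies
\begin{equation}\label{eq:progress}
T_{\rm comm}\ge(1+\delta)(h+1)(\E l-1).
\end{equation}

\noindent\textbf{Step 4: The error.}
By (a), every output satisfies $\|z^i-\hat z\|^2\ge\sum_{k>l}\varrho^{2k}=\varrho^{2l}\|\hat z\|^2$. The assumed accuracy and Step 2 give
\[
\frac1m\E\sum_i\|z^i-\hat z\|^2\le2\eta\|z^\star\|^2+2\|z^\star-\hat z\|^2\le6\eta\|\hat z\|^2 .
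\]
By Jensen's inequality, $\varrho^{2\E l}\le6\eta$. Using \eqref{eq:rho}, $\ks\ge3$ and $\eta\le10^{-6}$,
\[
\E l-1\ge\frac{\ks}{12}\Big(\log\frac1{6\eta}-4\Big)\ge\frac{\ks}{24}\log\frac1\eta .
\]
Combining this with \eqref{eq:path} and \eqref{eq:progress} proves the theorem. \qed

\section{Discussion on the Analysis Techniques}\label{app:disc}

\textbf{Algorithm \ref{alg:step}:} The compressed primal-dual exchange comes from \cite{lead,sharma22}, and the random skipping of rounds from \cite{proxskip,zhang23}. The sampled correction and the anchor $w$ follow the variance-reduced form of Tseng's method \cite{tseng} due to Alacaoglu and Malitsky \cite{am}. An anchor of this kind is used against compression noise, with a server, in \cite{masha}. Cross terms in Lyapunov functions are familiar from hypocoercivity \cite{villani} and from primal-dual dynamics \cite{quli}.

What is specific to our analysis is the pairing of $u+w+\bar H$ with $\cL^\dagger D$. The anchor terms cancel in \eqref{eq:M}, so this pairing makes the multiplier error decay at the same rate $s$ as the primal error. In \cite{sharma22}, the multiplier error decays only through the spectral gap, which costs a factor $\kappa_g$. The price of our cross term is $\frac s\ell\|A\|^2$, and cocoercivity pays for it. Lemma \ref{lem:normal} keeps cocoercivity available when $g$ and $r$ are non-smooth.

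\medskip\noindent\textbf{Algorithm \ref{alg:gs}:} Growing reference batches are used in \cite{frostig}, and step (3) of RRO is the recursive estimator of \cite{sarah}. We switch to it in the last $\lfloor\log_2m\rfloor$ epochs. This keeps the sampling errors nearly fixed while the network averages them, and gives the linear speedup without multiplying the number of rounds by $\log m$.

\medskip\noindent\textbf{Theorem \ref{thm:lb}:} The proof combines the splitting of a quadratic chain along a path \cite{scaman,kovalev22} with the sparsifier argument of \cite{huang22}. The quantity $\ks$ appears in the single-machine lower bound of \cite{zhz}. A similar delay by random erasures is used for online regret in \cite{yang26a}.

\end{document}
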